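\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title[Reliability of systems of arbitrary size]{Bayesian sequential estimation of the reliability of series-parallel systems of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the reliability of a system from $m$ component tests, under independent beta priors and quadratic loss. Suppose that the system is built from series and parallel connections, nested to any depth, and that all prior parameters are at least $1/2$. We show that a simple sequential scheme has Bayes risk at most $Cm^{-\gamma_*}$, where $C$ is an absolute constant, whatever the number of components. Here $\gamma_*=\log_2(\varphi^2/2)=0.388\ldots$ and $\varphi$ is the golden ratio. No design has a better worst-case order. For an arbitrary common beta prior we find the exact worst-case exponent, which falls below $\gamma_*$ for sufficiently U-shaped priors. For systems assembled from coherent structures with at most $k$ inputs each, and prior parameters bounded away from zero, the worst-case exponent is of order $1/\log k$. One scheme gives all these upper bounds, and it is first order optimal for each fixed coherent system.
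\end{abstract}

\maketitle

\section{Introduction}

The reliability of a system is often assessed by testing its components separately. A designer with a budget of $m$ tests needs to know how to spend it and what accuracy it will buy. The allocation problem goes back to Berry \cite{berry}. In the beta-binomial model it can be solved by dynamic programming for very small systems \cite{hs}. Beyond these one relies on asymptotically optimal sequential procedures, cf., e.g., \cite{rekab,btt2}. Benkamra, Terbeche and Tlemcani \cite{btt} treat parallel-series systems by a hybrid scheme, in which a design for each subsystem is nested in a design for the whole system, and they point to complex systems as the next step.

In this asymptotic theory the system is fixed and $m$ tends to infinity. The risk is then of order $1/m$, but both the constant and the range of validity depend on the system. The non-asymptotic bounds of \cite{baharav}, for smooth functions of several means, also depend on the dimension. A complex system, however, may have far more components than there are tests. We ask whether its reliability can still be estimated.

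For systems built by any nesting of series and parallel connections, the answer is yes. If all prior parameters are at least $1/2$, then $O(\varepsilon^{-1/\gamma_*})$ tests give Bayes risk $\varepsilon$ for \emph{every} such system, where $1/\gamma_*=2.574\ldots$, and this order cannot be improved. More precisely, under a common prior of this kind, the largest optimal risk among systems with at most $N$ components is of order
\[
\frac{\min(m,N)^{1-\gamma_*}}{m}\qquad\text{for all }m\text{ and }N .
\]
For uniform priors our results read as follows. The number of components is unrestricted in every line.
\begin{center}
\begin{tabular}{ll}
\hline
Class of systems & Worst optimal Bayes risk\\
\hline
parallel-series & $m^{-0.584\ldots}$, up to logarithms\\
nested series-parallel & $\Theta(m^{-0.388\ldots})$\\
nested structures with at most $k$ inputs & $m^{-\Theta(1/\log k)}$\\
all coherent systems & bounded away from $0$\\
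\hline
\end{tabular}
\end{center}
The Bayesian formulation is essential. Without a prior, detecting one dead component in a series system already takes order $N$ tests.

We know of no earlier bounds of this kind for reliability estimation. The closest work concerns Boolean functions. The golden ratio appears in Valiant's amplifier \cite{valiant}, which follows the iteration method of Moore and Shannon \cite{ms}. Boppana \cite{bop} proved this amplifier optimal. He bounded the gradient of a series-parallel reliability function at a given point by means of an entropy inequality with a computer-assisted proof; see also \cite{bop2}. We borrow his form of potential inequality, with a different potential that can be checked by hand. A pointwise bound does not suffice here, because the Bayes risk involves second moments of the gradient under the posterior law. Controlling them is the main step, and they change the exponent for some priors.

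That small influences force a small variance under smoothing is the theme of \cite{bks}; see \cite{abmt} for noise sensitivity on hierarchical lattices. The passage from an influence inequality to a rate for a greedy rule follows the analysis of decision trees in \cite{blt}.

Section \ref{s2} defines the scheme for a general coherent system. Section \ref{s3} gives the sharp rates for nested series-parallel systems. Section \ref{s4} extends the analysis to arbitrary modules.

\section{Reliability sequential scheme for a coherent system}\label{s2}

\subsection{Preliminaries}
Consider a coherent system with $N$ components: its structure function $f:\{0,1\}^N\to\{0,1\}$ is nondecreasing and depends on every coordinate. The components work independently with probabilities $p_i=1-q_i$. The system reliability is $p=h(p_1,\ldots,p_N)$, where $h$ is the multilinear extension of $f$. Write $h_i$ for its partial derivatives and $h_J$ for the mixed derivative in a set $J$ of coordinates. Then $h_i$ is the probability that component $i$ is pivotal. It does not depend on $p_i$ and is positive on $(0,1)^N$.

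The $p_i$ have independent $\Beta(a_i,b_i)$ priors. We fix $a,b>0$ and assume throughout that
\begin{equation}\label{A}
a_i\ge a,\qquad b_i\ge b\qquad (i=1,\ldots,N).
\end{equation}
No upper bound is imposed, so the priors may be concentrated near $1$. Put $r_i=a_i+b_i$ and $r=\sum r_i$. The letters $C,c$ denote positive constants that depend only on $a$, $b$ and, where it appears, an exponent $\gamma$.

A design chooses each component to be tested from the past outcomes. Let $\F_m$ be the $\sigma$-field of the first $m$ tests, of which $m_i$ are made on component $i$, and put $t_i=m_i+r_i$. Given $\F_m$, the $p_i$ are independent beta variables, with means $\hat p_i$, whose parameters sum to $t_i$ and again satisfy (\ref{A}). The Bayes risk of the design is $R_m=E[\Var(p\mid\F_m)]$. Its minimum over all designs is $R_m^*$.

\subsection{Bounds for the Bayes risk}
Extending the notation of \cite{btt}, let
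\[
V_i=p_iq_ih_i^2,\qquad U_i=E[V_i\mid\F_m]=D_iW_i,
\]
where $D_i=E[p_iq_i\mid\F_m]$ and $W_i=E[h_i^2\mid\F_m]$. Put
\[
G=\sum_{i}\sqrt{V_i},\qquad T_m=\sum_i\frac{U_i}{t_i},\qquad \tilde R_m=E[T_m].
\]

\begin{lemma}\label{risk}
For every design, $\Var(p\mid\F_m)\le T_m$ and
\[
\frac{(EG)^2}{m+r}\le\frac{E\big[(E[G\mid\F_m])^2\big]}{m+r}\le R_m\le\tilde R_m .
\]
\end{lemma}

\begin{proof}
The posterior variance of $p_i$ is $D_i/t_i$. Expanding $h$ at the posterior means gives
\[
\Var(p\mid\F_m)=\sum_{J\ne\emptyset}h_J(\hat p_1,\ldots,\hat p_N)^2\prod_{j\in J}\frac{D_j}{t_j},
\]
and $T_m$ is the same sum with each term multiplied by $|J|$. This proves the upper bounds. By the Cauchy--Schwarz inequality, the terms with $|J|=1$ add up to at least
\[
\frac1{m+r}\Big(\sum_i\sqrt{D_i}\,E[h_i\mid\F_m]\Big)^2 .
\]
By Jensen's inequality and independence, $\sqrt{D_i}\,E[h_i\mid\F_m]\ge E[\sqrt{V_i}\mid\F_m]$.
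\end{proof}

\subsection{The sequential design}
The scheme has no pilot stage and does not depend on the budget.

\begin{description}
\item[Sequential scheme] After $m$ tests, test a component that attains
\[
\tau_m=\max_i\frac{U_i}{t_i(t_i+1)} .
\]
\end{description}
This is the equal proportions form \cite{wright} of the allocation $m_i\propto\sqrt{U_i}$ used in \cite{btt}, with the weights updated after every test. Put
\[
Y_m=\Big(\sum_i\sqrt{U_i(1+1/t_i)}\Big)^2 .
\]

\begin{lemma}\label{dyn}
The sequential scheme has the following properties.
\begin{itemize}
\item[(i)] If $n<m$, then $(m-n)\tilde R_m\le E[Y_n]\le(n+r+N)\tilde R_n$.
\item[(ii)] Let $0<\gamma\le1$ and $B\ge1$. If $T_n\le B\tau_n^{\gamma/(1+\gamma)}$ almost surely for all $n\ge 0$, then $\tilde R_m\le B^2m^{-\gamma}$ for all $m\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $U_i$ is a martingale, and the next test is determined by the past. Hence
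\begin{equation}\label{drift}
\tilde R_j-\tilde R_{j+1}=E[\tau_j].
\end{equation}

(i) The products $\sqrt{U_iU_l}$ are supermartingales and the $t_i$ are nondecreasing, so $E[Y_j]$ is nonincreasing. Also $T_j\le\sqrt{\tau_jY_j}$, whence $\tilde R_j^2\le E[\tau_j]E[Y_j]$. For $j\ge n$, (\ref{drift}) gives
\[
\frac1{\tilde R_{j+1}}-\frac1{\tilde R_j}\ge\frac{E[\tau_j]}{\tilde R_j^2}\ge\frac1{E[Y_n]} .
\]
Summation proves the first inequality. The second follows from $Y_n\le T_n\sum_i(t_i+1)$.

(ii) By Jensen's inequality, $E[\tau_j]\ge(\tilde R_j/B)^{1+1/\gamma}$. By (\ref{drift}) and convexity,
\[
\tilde R_{j+1}^{-1/\gamma}-\tilde R_j^{-1/\gamma}\ge\gamma^{-1}\tilde R_j^{-1-1/\gamma}E[\tau_j]\ge B^{-1-1/\gamma}.
\]
Thus $\tilde R_m\le B^{1+\gamma}m^{-\gamma}$.
\end{proof}

\subsection{First order optimality}
We first check that the scheme loses nothing in the classical regime.

\begin{theorem}\label{first}
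For every fixed coherent system, the Bayes risk of the sequential scheme satisfies
\[
\lim_{m\to\infty}mR_m=\lim_{m\to\infty}mR_m^*=E[G^2].
\]
\end{theorem}

\begin{proof}
Almost surely $U_i\to E[V_i\mid\F_\infty]>0$. Some component is tested infinitely often, so $\liminf\tau_m=0$. This forces $t_i\to\infty$ for every $i$. Therefore $U_i\to V_i$, and $E[Y_n]\to E[G^2]$ by bounded convergence. Lemma \ref{dyn}(i) gives $\limsup mR_m\le E[G^2]$.

Conversely, follow an optimal design by $\lceil\sqrt m\rceil$ further tests of each component. This does not increase the risk and uses $m'=m+o(m)$ tests in all. Since $G$ is a continuous function of the $p_i$, we have $E[G\mid\F_{m'}]\to G$ in $L^2$. Lemma \ref{risk} gives $\liminf mR_m^*\ge E[G^2]$.
\end{proof}

\begin{remark}
For a parallel system, $E[G^2]$ is the constant of \cite[Theorem 2.1]{btt}. The constant stated in \cite[Theorem 3.1]{btt} for parallel-series systems is different, because the cost of each subsystem is averaged over the prior before allocation. For two uniform components in series it equals $7/36=0.194\ldots$, whereas $E[G^2]=1/9+\pi^2/128=0.188\ldots$
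\end{remark}

\section{Nested series-parallel systems of arbitrary size}\label{s3}

\subsection{Preliminaries and main result}
A \emph{nested series-parallel system} is either one component, or two such systems with disjoint components connected in series or in parallel. Parallel-series systems and their duals are special cases. Define
\[
\varphi=\frac{1+\sqrt5}2,\qquad\gamma_*=\log_2\frac{\varphi^2}2,\qquad
\Delta(a,b)=\frac{\log(1+b/(a+1))}{\log(1+b/a)},
\]
and $\delta=\min\{\Delta(a,b),\Delta(b,a)\}\in(0,1)$. A $\Beta(a,b)$ variable $X$ satisfies $EX^2=(EX)^{1+\Delta(a,b)}$.

\begin{theorem}\label{main}
\emph{(i)} Let $0<\gamma\le\gamma_*$ and $\gamma<\delta$. For every nested series-parallel system, all priors satisfying (\ref{A}) and all $m\ge1$, the sequential scheme has Bayes risk
\[
R_m\le C\,\frac{\min(m,r)^{1-\gamma}}m\le Cm^{-\gamma}.
\]

\emph{(ii)} Let all priors be $\Beta(a,b)$. For all $m,N\ge1$, some nested series-parallel system with at most $N$ components has
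\[
R_m^*\ge c\,\frac{\min(m,N)^{1-\gamma_*}}m .
\]
Moreover, for each $m\ge 1$, some nested series-parallel system has $R_m^*\ge cm^{-\delta}$.
\end{theorem}

Under a common prior, the supremum of $R_m^*$ over all nested series-parallel systems is therefore
\[
\Theta(m^{-\gamma_*})\quad\text{if }\delta>\gamma_*,\qquad\qquad m^{-\delta+o(1)}\quad\text{if }\delta\le\gamma_* .
\]
For $a=b$ we have $\delta=\log_2\frac{2a+1}{a+1}$, and the first case holds exactly when $a>1/\sqrt5$. In particular, (i) holds with $\gamma=\gamma_*$ and an absolute constant whenever all prior parameters are at least $1/2$.

Part (i) rests on an inequality between $T_m$ and $\tau_m$ that holds at every posterior state. In subsections \ref{ss32} to \ref{ss34} we fix such a state, write $E$ and $\Var$ for posterior moments, and drop the index $m$.

\subsection{Estimates at subsystem level}\label{ss32}
Represent the system by a binary tree whose leaves are the components. A node $v$ is a subsystem, with reliability $X_v$. Put
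\[
\mu_v=EX_v,\qquad s_v=EX_v^2,\qquad D_v=\mu_v-s_v,
\]
\[
W_v=E\Big[\Big(\frac{\partial p}{\partial X_v}\Big)^2\Big],\qquad
\zeta_v=\frac\tau{W_v},\qquad T(v)=\sum_{i\in v}\frac{U_i}{t_i}.
\]
At a leaf, $D_v$ and $W_v$ agree with the earlier notation. At the root, $W_v=1$. If $v$ connects subsystems $1$ and $2$ in series, then by independence
\begin{equation}\label{series}
W_1=s_2W_v,\qquad W_2=s_1W_v,\qquad D_v=s_2D_1+s_1D_2+D_1D_2 .
\end{equation}
For a parallel connection, replace every reliability $X$ by $1-X$; this leaves $D$ and $W$ unchanged. We refer to this as duality. Let
\[
\kappa=1+\delta\in(1,2),\qquad\sigma=\tfrac12(1-1/\kappa)\in(0,\tfrac14).
\]

\begin{lemma}\label{mom}
Every subsystem satisfies $EX_v^2\le\mu_v^\kappa$ and $E(1-X_v)^2\le(1-\mu_v)^\kappa$.
\end{lemma}

\begin{proof}
We have
\[
\Delta(a,b)=\int_0^b\frac{du}{a+1+u}\Big/\int_0^b\frac{du}{a+u}.
\]
This increases with $b$, because the ratio of the integrands increases with $u$. It increases with $a$, because the denominator is log-convex in $a$. So (\ref{A}) gives both inequalities at the leaves.

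By duality, it remains to show that the first inequality is preserved by both connections. For a series connection this is clear. For a parallel connection, put $Z=1-X$ and rewrite the inequality as $EZ^2\le g(EZ)$, where
\[
g(y)=(1-y)^\kappa-1+2y=(2-\kappa)y+\sum_{j\ge2}(-1)^j\binom\kappa jy^j .
\]
The coefficients are nonnegative and sum to $1$. Chebyshev's inequality for the nonincreasing sequences $(y_1^j)$ and $(y_2^j)$ gives $g(y_1)g(y_2)\le g(y_1y_2)$. Since $Z_v=Z_1Z_2$, the proof is complete.
\end{proof}

The next lemma holds for every coherent system.

\begin{lemma}\label{leaf}
For $2/3\le\theta\le1$, every component satisfies $U_i/t_i\le C\tau^{1-\theta}W_i^\theta D_i$.
\end{lemma}

\begin{proof}
By (\ref{A}), $t_i\ge a+b$ and the product of the two posterior parameters is at least $ct_i$. This product equals $t_i(t_i+1)D_i$, so $t_i(t_i+1)/D_i\le Ct_i^3$. Since $U_i=W_iD_i\le\tau t_i(t_i+1)$,
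\[
\frac{U_i}{t_i}\le\tau^{1-\theta}W_i^\theta D_i\,\frac1{t_i}\Big(\frac{t_i(t_i+1)}{D_i}\Big)^{1-\theta}\le C\tau^{1-\theta}W_i^\theta D_i\,t_i^{2-3\theta}.
\]
The last factor is bounded, as $-1\le2-3\theta\le0$.
\end{proof}

\begin{lemma}\label{crude}
Every subsystem satisfies $T(v)\le CW_vD_v$ and $\Var X_v\le C\zeta_v^\sigma D_v$.
\end{lemma}

\begin{proof}
By Lemma \ref{mom}, $s_v^{1-\sigma}=(s_v\,s_v^{1/\kappa})^{1/2}\le(s_v+\mu_v)/2=s_v+D_v/2$. Let $\theta\in\{1-\sigma,1\}$. By (\ref{series}) and duality, the children of any node $v$ satisfy
\[
W_1^\theta D_1+W_2^\theta D_2\le W_v^\theta D_v .
\]
Iterating down to the leaves and applying Lemma \ref{leaf}, we get $T(v)\le C\tau^{1-\theta}W_v^\theta D_v$. The case $\theta=1$ is the first claim. The case $\theta=1-\sigma$ gives the second, because $\Var X_v\le T(v)/W_v$ by Lemma \ref{risk} applied to the subsystem.
\end{proof}

\subsection{A self-dual potential}\label{ss33}
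Let
\[
\beta=\frac{\log2}{\log\varphi}=\frac2{1+\gamma_*}=1.44042\ldots,
\]
so that $\varphi^\beta=2$. Inequality (\ref{pa}) below has the form of Boppana's inequality \cite{bop}, in which the potential is a power of the entropy. We need a potential that vanishes only linearly at $0$ and $1$, and we also need (\ref{pb}).

\begin{lemma}\label{pot}
There is a function $\Phi$ on $(0,1)$ such that $\Phi(x)=\Phi(1-x)$, the ratio $\Phi(x)/(x(1-x))$ lies between two positive constants, and
\begin{equation}\label{pa}
y^\beta\Phi(x)+x^\beta\Phi(y)\le\Phi(xy)\qquad\text{for all }x,y\in(0,1).
\end{equation}
Moreover, for each $\alpha>1$ there is $x_0\in(0,1)$ such that
\begin{equation}\label{pb}
y^\alpha\Phi(x)+x^\alpha\Phi(y)\le\Phi(xy)\qquad\text{whenever }xy\le x_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
K(z)=\log\Big(1+\frac1z\Big)-\frac{1+z^{1-\beta}}{\beta(1+z)},\qquad d=K(\varphi)=0.001502\ldots,
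\]
and note that $K(1)=-0.001094\ldots$ Let $\ell(u)=\max\{u-d,\frac{69}{70}u\}$ and define
\[
\Phi(x)=\Phi(1-x)=x^\beta\ell(\log(1/x)),\qquad 1/2\le x<1 .
\]
The first two properties are clear. Inequality (\ref{pa}) says that the continuous function $\omega(u)=u-e^{\beta u}\Phi(e^{-u})$ is subadditive on $(0,\infty)$.

For $u\le\log2$ we have $\omega(u)=\min\{d,u/70\}$. For $u\ge\log2$, put $z=e^u-1\ge1$. Then $\omega(u)=u-z^\beta\ell(\log(1+1/z))$. The first branch of $\ell$ applies for $z\le z_1$, where $\log(1+1/z_1)=70d$, so that $9<z_1<10$. For $1<z<z_1$,
\begin{equation}\label{om}
\omega'(u)=\beta z^{\beta-1}(1+z)\,(d-K(z)).
\end{equation}
Let $u_*=2\log\varphi$. It corresponds to $z=\varphi$, and $\omega(u_*)=2d$.

\emph{Step 1: $K$ increases on $[1,\varphi^2]$.} Differentiation gives
\[
\beta z(1+z)^2K'(z)=\beta(z^{2-\beta}-1)-(\beta-1)(z-z^{1-\beta}).
\]
With $z=e^{2t}$, the ratio $(z-z^{1-\beta})/(z^{2-\beta}-1)$ equals $\sinh(\beta t)/\sinh((2-\beta)t)$, which increases for $t>0$. At $z=\varphi^2$ it equals $3\varphi^2/(\varphi^4-4)<3<\beta/(\beta-1)$. So $K'>0$ on $(1,\varphi^2]$.

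\emph{Step 2: on $(0,u_*]$ the slope of $\omega$ lies in $[0,1/70]$.} This is clear for $u<\log2$. For $1<z\le\varphi$, (\ref{om}) and Step 1 give
\[
0\le\omega'(u)\le2\varphi\beta\,(d-K(1))<0.013<1/70 .
\]

\emph{Step 3: on $[u_*,\infty)$, $\omega$ is concave and nonincreasing.} As $\omega'(u_*)=0$, only concavity needs proof. For $\varphi\le z\le\varphi^2$ it follows from (\ref{om}) and Step 1. For $z\ge\varphi^2$ and $\eta\in\{0,d\}$, let $\Psi_\eta(u)=z^\beta(\log(1+1/z)-\eta)$. Then
\[
\Psi_\eta'(u)=z^{\beta-1}\big(\beta-1+\beta I(z)-\beta\eta(1+z)\big),\qquad I(z)=\int_0^1\frac{1-t}{z+t}\,dt .
\]
Since $-zI'(z)\le I(z)\le1/(2z)$,
\begin{align*}
z^{2-\beta}\frac{d}{dz}\Psi_\eta'(u)&\ge(\beta-1)^2-\frac{\beta(2-\beta)}{2\varphi^2}-\beta^2\eta(1+z)\\
&>0.039-2.1\,\eta(1+z).
\end{align*}
This is positive if $\eta=0$, and also if $\eta=d$ and $z\le10$. Thus $u-\omega(u)=\max\{\Psi_d,\frac{69}{70}\Psi_0\}$ is convex on each side of $z_1$. At $z_1$ its slope jumps upwards, since it is a maximum of two smooth functions.

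\emph{Step 4: subadditivity.} Let $u\le u'$.
\begin{itemize}
\item If $u\le70d$, then $\omega(u+u')-\omega(u')\le u/70=\omega(u)$.
\item If $70d<u\le u'\le u_*$, then $\omega(u+u')\le2d\le\omega(u)+\omega(u')$.
\item If $u\le u_*<u'$, then $\omega(u+u')\le\omega(u')$ and $\omega(u)\ge0$.
\item If $u>u_*$, then $\omega(u+u')-\omega(u')\le\omega(u+u_*)-\omega(u_*)\le\omega(u)$.
\end{itemize}
This proves (\ref{pa}).

For (\ref{pb}), let $\psi(u)=e^{\alpha u}\Phi(e^{-u})/u$. It is bounded on bounded intervals. Near $x=0$, $\Phi(x)/x$ extends to a smooth positive function, so $(\log\psi)'(u)\to\alpha-1>0$ as $u\to\infty$. Hence for all large $w$ we have $\psi\le\psi(w)$ on $(0,w]$. If $u+u'=w$, it follows that $u\psi(u)+u'\psi(u')\le w\psi(w)$, which is (\ref{pb}).
\end{proof}

\subsection{The upper bound}\label{ss34}
By (\ref{series}), the weights $W_v$ are multiplied by second moments, whereas (\ref{pa}) involves powers of means. Since (\ref{pa}) is an equality at $x=y=1/\varphi$, it leaves no room for the difference. We show that along each branch the accumulated error stays bounded as long as $W_v>\tau$. Below that level Lemma \ref{crude} is enough.

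\begin{lemma}\label{key}
Let $0<\gamma\le\gamma_*$ and $\gamma<\delta$. Then $T\le C\tau^{\gamma/(1+\gamma)}$ for every nested series-parallel system.
\end{lemma}

\begin{proof}
Put $\theta=1/(1+\gamma)$. Then $2\theta\ge\beta$, $\theta>2/3$ and $\kappa\theta>1$. Take $x_0$ from Lemma \ref{pot} with $\alpha=\kappa\theta$. For a constant $A>0$ chosen below, define
\[
M_v=W_v^\theta\,\Phi(\mu_v)\exp\big(-A\min\{\zeta_v,x_0^{-2}\}^\sigma\big).
\]
We claim that if $v$ has children $1,2$ and $\zeta_v<1$, then
\begin{equation}\label{flow}
M_1+M_2\le M_v .
\end{equation}
By duality and the symmetry of $\Phi$, we may assume a series connection, so that $\mu_v=\mu_1\mu_2$.

Suppose first that $\mu_v\le x_0$. Lemma \ref{mom} gives $s_j^\theta\le\mu_j^\alpha$, and $\zeta_j\ge\zeta_v$ for $j=1,2$. So (\ref{flow}) follows from (\ref{series}) and (\ref{pb}).

Suppose now that $\mu_v>x_0$. Then $s_j\ge\mu_j^2>x_0^2$, so $\zeta_j\le x_0^{-2}\zeta_v<x_0^{-2}$ for $j=1,2$. Lemma \ref{crude} and $D_2\le1-s_2$ give
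\[
\frac{s_2}{\mu_2^2}=1+\frac{\Var X_2}{\mu_2^2}\le1+C_1\zeta_v^\sigma(1-s_2),
\]
where $C_1$ depends only on $a,b,\gamma$. On the other hand,
\[
\zeta_1^\sigma-\zeta_v^\sigma=\zeta_v^\sigma(s_2^{-\sigma}-1)\ge\sigma\zeta_v^\sigma(1-s_2).
\]
Choose $A=C_1/\sigma$. Since $\beta/2\le\theta\le1$, we obtain $s_2^\theta\le\mu_2^\beta\exp(A\zeta_1^\sigma-A\zeta_v^\sigma)$. Therefore
\[
M_1\le W_v^\theta e^{-A\zeta_v^\sigma}\mu_2^\beta\,\Phi(\mu_1).
\]
The same holds with $1$ and $2$ exchanged, and (\ref{pa}) gives (\ref{flow}).

Now descend from the root, and stop each branch at the first node that is a leaf or has $\zeta_v\ge1$. The stopped nodes partition the components. By (\ref{flow}), their $M_v$ add up to at most $\sup\Phi$. Each stopped node satisfies
\[
T(v)\le C\tau^{1-\theta}W_v^\theta D_v .
\]
For a leaf this is Lemma \ref{leaf}. For the other nodes it follows from Lemma \ref{crude} and $W_v\le\tau$. Finally $D_v\le\mu_v(1-\mu_v)\le C\Phi(\mu_v)$, and the exponential factor in $M_v$ is bounded below. Hence $T(v)\le C\tau^{1-\theta}M_v$, and we sum over the stopped nodes.
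\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Lemmas \ref{key} and \ref{dyn}(ii) give $R_m\le\tilde R_m\le Cm^{-\gamma}$. Let $n=\lceil r\rceil$. Since $r\ge N(a+b)$, we have $n+N\le Cr$. If $m<2n$, then $m\le C\min(m,r)$ and we are done. If $m\ge2n$, Lemma \ref{dyn}(i) gives $m\tilde R_m\le Cr\tilde R_n\le Cr^{1-\gamma}$.
\end{proof}

\subsection{Lower bounds for all designs}
In this subsection all priors are $\Beta(a,b)$, with mean $\mu=1-\nu$. The first construction is the iteration used in \cite{ms,valiant}. The second is the tribes function of \cite{bl}.

\begin{lemma}\label{iter}
Let $g$ be the reliability function of a coherent structure with $k$ inputs. Suppose that $g(\xi,\ldots,\xi)=\xi\in(0,1)$, and let $S=\sum_jg_j(\xi,\ldots,\xi)$. There are an integer $w$ and a constant $c_1>0$, depending only on $a,b,\xi$, with the following property. For every $n\ge0$, the $k^n$ inputs of the $n$-fold iterate of $g$ can be replaced by series or parallel blocks of $w$ components each, so that
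\[
R_m^*\ge\frac{c_1S^{2n}}{m+k^n}\qquad\text{for all }m .
\]
\end{lemma}

\begin{proof}
Choose $w$ with $\mu^w<\xi<1-\nu^w$. Choose the types of the blocks independently at random, so that the prior mean reliability of a block has expectation $\xi$. Evaluate the partial derivatives of the iterate at these prior means. By multilinearity and the chain rule, their sum has expectation $S^n$. Fix a choice of blocks for which the sum is at least $S^n$. Then
\[
EG=E\big[\sqrt{p_1q_1}\big]\sum_ih_i(\mu,\ldots,\mu)\ge E\big[\sqrt{p_1q_1}\big]\min(\mu,\nu)^{w-1}S^n .
\]
Apply Lemma \ref{risk} with $r=(a+b)wk^n$.
\end{proof}

\begin{lemma}\label{tribes}
For each $m\ge1$, some series connection of parallel subsystems has $R_m^*\ge cm^{-\Delta(b,a)}$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(b,a)$. Take $2m$ parallel subsystems of $w$ components each, where $w$ is the least integer with $\nu^w\le1/(2m)$. Each subsystem reliability $X_j$ has prior variance $\nu^{w(1+\Delta)}-\nu^{2w}\ge cm^{-1-\Delta}$. Also $Ep=(1-\nu^w)^{2m}\ge1/4$. Any design leaves at least $m$ subsystems untested. Hence
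\begin{align*}
\Var(p\mid\F_m)&\ge\sum_j\Var(X_j\mid\F_m)\prod_{l\ne j}(E[X_l\mid\F_m])^2\\
&\ge cm^{-\Delta}(E[p\mid\F_m])^2 .
\end{align*}
The last square has expectation at least $1/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Apply Lemma \ref{iter} to $g=(1-q_1q_2)(1-q_3q_4)$. Here $k=4$, $\xi=\varphi^{-2}$ and $S=4\varphi^{-2}=2^{1-\gamma_*}$. If $\min(m,N)\ge w$, take the largest $n$ with $4^nw\le\min(m,N)$. The first bound follows from $S^{2n}=(4^n)^{1-\gamma_*}$. If $\min(m,N)<w$, use a single component, for which $R_m^*\ge c/m$ by Lemma \ref{risk}. The second bound follows from Lemma \ref{tribes} and its dual.
\end{proof}

\subsection{The parallel-series case}
For the systems studied in \cite{btt} the golden ratio plays no role, and Lemma \ref{tribes} gives the right exponent.

\begin{theorem}\label{ps}
Let all priors be $\Beta(a,b)$ and put $\Delta=\Delta(b,a)$. For $m\ge2$,
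\[
cm^{-\Delta}\le\sup R_m^*\le C\Big(\frac{\log^2m}m\Big)^{\Delta},
\]
where the supremum is over all series connections of parallel subsystems.
\end{theorem}

\begin{proof}
Only the upper bound remains. Let subsystem $j$ have $n_j$ components and reliability $X_j$. Put $\lambda_j=\nu^{n_j}$ and $\Lambda=\sum\lambda_j$. Test each component of subsystem $j$ exactly $k_j=\lfloor m\lambda_j/(\Lambda n_j)\rfloor$ times. This uses at most $m$ tests.

The risk $R^{(j)}$ for estimating $X_j$ is at most $\Var X_j\le\lambda_j^{1+\Delta}$. By Lemma \ref{risk} it is also at most $C\lambda_j^{1+\Delta}n_j/(k_j+1)$. Since $\Delta<1$,
\[
R^{(j)}\le C\lambda_j\min\{\lambda_j,\Lambda n_j^2/m\}^\Delta\le C\lambda_j(1+\Lambda)\Big(\frac{\log^2m}m\Big)^\Delta .
\]
The last step holds because either $\lambda_j\le1/m$ or $n_j\le C\log m$. As the allocation is not random, the product formula of \cite{btt} applies. Using $EX_j^2\le e^{-\lambda_j}$, the risk for the system is
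\[
\prod_jEX_j^2-\prod_j\big(EX_j^2-R^{(j)}\big)\le e^{1-\Lambda}\sum_jR^{(j)} .
\]
The result follows, since $\Lambda(1+\Lambda)e^{-\Lambda}$ is bounded.
\end{proof}

\section{Extension to systems with arbitrary modules}\label{s4}

\subsection{Preliminaries}
Let $k\ge2$. A system has \emph{width at most $k$} if it is one component, or a coherent structure whose at most $k$ inputs are disjoint systems of width at most $k$. These inputs are modules in the sense of \cite{be}. Width two gives the nested series-parallel systems. Width five allows bridges and two-out-of-three structures as well. Every coherent system has width at most its number of components.

\begin{theorem}\label{width}
There are constants $C,c>0$, depending only on $a$ and $b$, with the following properties.
\begin{itemize}
\item[(i)] For every $k\ge2$, every system of width at most $k$, all priors satisfying (\ref{A}) and all $m\ge1$, the sequential scheme has $R_m\le Cm^{-c/\log k}$.
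\item[(ii)] Let all priors be $\Beta(a,b)$. For every odd $k\ge3$ and every $m\ge1$, some system of width at most $k$ has $R_m^*\ge cm^{-1/\log_2k}$.
\end{itemize}
\end{theorem}

Letting $k\to\infty$ in (ii) shows that the supremum of $R_m^*$ over all coherent systems stays bounded away from zero. The proof of (i) uses a deterministic bound on the derivatives $h_i$ and a lemma that transfers it to posterior second moments.

\subsection{An inequality preserved by composition}
Inequality (\ref{fkn}) below is a variant of the theorem of Friedgut, Kalai and Naor \cite{fkn}. Proving a bound for one gate in a form that composes is also the strategy of \cite{ot}.

\begin{lemma}\label{gate}
Let $\epsilon=10^{-3}/\log k$. Every system of width at most $k$ satisfies
\[
\sum_jp_jq_jh_j^{2-\epsilon}\le h(1-h)\qquad\text{on }[0,1]^N .
\]
\end{lemma}

\begin{proof}
By the chain rule, the inequality is preserved when modules are substituted for components. So assume $N\le k$. Let $x_j$ be independent Bernoulli variables with means $p_j$. We have the orthogonal expansion $f(x)=\sum_Jh_J\prod_{j\in J}(x_j-p_j)$. Put
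\[
e_J=h_J^2\prod_{j\in J}p_jq_j,\qquad\Sigma=\sum_{|J|\ge2}e_J=h(1-h)-\sum_jp_jq_jh_j^2 .
\]
First differences of $f$ take values in $\{0,1\}$, and second differences in $\{-1,0,1\}$. Hence
\begin{equation}\label{diff}
p_jq_jh_j(1-h_j)=\sum_{J\ni j,\,|J|\ge2}e_J\le\Sigma,\qquad\sum_{J\supset\{j,l\}}e_J\le p_jq_jp_lq_l\quad(j\ne l).
\end{equation}
We claim that
\begin{equation}\label{fkn}
\sum_jp_jq_jh_j^2(1-h_j)\le45\,\Sigma .
\end{equation}

Let $B=\{j:h_j>3/4\}$ and take distinct $j,l\in B$. Raising both coordinates from $0$ to $1$ increases $h$ by $h_j+h_l+(1-p_j-p_l)h_{\{j,l\}}$, and this is at most $1$. So $|h_{\{j,l\}}|\ge1/2$ and $p_jq_jp_lq_l\le4e_{\{j,l\}}$. Using (\ref{diff}) and $n\le1+\binom n2$, we get
\[
\sum_{j\in B}p_jq_jh_j(1-h_j)=\sum_{|J|\ge2}|J\cap B|\,e_J\le\Sigma+\sum_{\{j,l\}\subset B}p_jq_jp_lq_l\le5\Sigma .
\]

Next let $Q=\sum_{j\notin B}p_jq_jh_j^2\le1/4$ and $L=h+\sum_jh_j(x_j-p_j)$. Since $f$ is integer valued and $E(f-L)^2=\Sigma$,
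\[
1-2\pi^2\Sigma\le\big|Ee^{2\pi\mathrm{i}L}\big|=\prod_j\big(1-4p_jq_j\sin^2\pi h_j\big)^{1/2}\le e^{-Q}\le1-\frac Q2 .
\]
Here we used $2\sin^2\pi y\ge y^2$ on $[0,3/4]$. Thus $Q\le4\pi^2\Sigma\le40\Sigma$, and (\ref{fkn}) follows.

Finally, for $0\le y\le1$,
\begin{equation}\label{elem}
y^{2-\epsilon}-y^2\le\frac{y^2(1-y)}{90}+\frac{y(1-y)}{2k}.
\end{equation}
Indeed, if $y<k^{-4}$, the left side is at most $yk^{-3}$, which is at most the second term. If $y\ge k^{-4}$, it is at most
\[
\epsilon y^{2-\epsilon}\log(1/y)\le\epsilon k^{4\epsilon}(1+4\log k)\,y^2(1-y),
\]
which is at most the first term. Put $y=h_j$ in (\ref{elem}), multiply by $p_jq_j$ and sum. By (\ref{diff}) and (\ref{fkn}), the right sides add up to at most $\Sigma$.
\end{proof}

\subsection{The Bayes risk}

\begin{lemma}\label{transfer}
There is $\eta\in(0,1/2)$, depending only on $a$ and $b$, such that
\[
E\big[h_i^{2-\epsilon}\big]\ge\big(E[h_i^2]\big)^{1-\eta\epsilon}
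\]
for every coherent system, every product of beta laws satisfying (\ref{A}), and $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
Consider one beta variable $P$ with parameters $a'\ge a$ and $b'\ge b$, and put $t=a'+b'$. Given $P$, let $x,x'$ be independent Bernoulli variables with mean $P$, and let $Z=x+x'$. On functions $g$ of $(x,x')$, the self-adjoint operator $g\mapsto E[E[g\mid P]\mid x,x']$ fixes constants, annihilates $x-x'$, and maps
\[
Z\mapsto\frac{2(a'+Z)}{t+2},\qquad Z(Z-1)\mapsto\frac{2(a'+Z)(a'+Z+1)}{(t+2)(t+3)} .
\]
Its second largest eigenvalue is therefore $\lambda=2/(t+2)$, and
\[
\|E[g\mid P]\|_2^2\le(Eg)^2+\lambda\Var g .
\]

We have $\lambda\le\lambda_0=2/(a+b+2)<1$. Each value of $(x,x')$ has probability at least $\min(a,b)^2\lambda^2/4\ge\lambda^n$, for some $n$ depending only on $a,b$. Choose $\rho\in(1,2)$ with $n(2/\rho-1)\le1/2$ and $\rho-1\ge\sqrt{\lambda_0}$. The inequality of Ricard and Xu \cite{rx} states that
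\[
\|g\|_\rho^2\ge(Eg)^2+(\rho-1)\|g-Eg\|_\rho^2\qquad(1<\rho\le2).
\]
The lower bound on the probabilities gives $\|g-Eg\|_\rho^2\ge\lambda^{n(2/\rho-1)}\Var g\ge\sqrt\lambda\,\Var g$. Altogether, $\|E[g\mid P]\|_2\le\|g\|_\rho$.

Since $\rho\le2$, this inequality extends to products of independent coordinates by Minkowski's inequality, as in \cite{beckner}. So take two state vectors of the system, independent given $(p_1,\ldots,p_N)$. Let $g$ be the indicator that component $i$ is pivotal in both. Its conditional expectation is $h_i^2$. With $W=E[h_i^2]$, we obtain $E[h_i^4]\le W^{2/\rho}$. By H\"older's inequality,
\[
W^{1+\epsilon/2}\le E\big[h_i^{2-\epsilon}\big]\big(E[h_i^4]\big)^{\epsilon/2}\le E\big[h_i^{2-\epsilon}\big]\,W^{\epsilon/\rho}.
\]
Take $\eta=1/\rho-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{width}]
(i) Take posterior expectations in Lemma \ref{gate}. Since $h_i$ is independent of $p_i$, Lemma \ref{transfer} gives $\sum_iD_iW_i^{1-\eta\epsilon}\le1/4$ at every posterior state. Lemma \ref{leaf} then gives $T_m\le C\tau_m^{\eta\epsilon}$. Apply Lemma \ref{dyn}(ii) with $\gamma=\eta\epsilon/(1-\eta\epsilon)$.

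(ii) Apply Lemma \ref{iter} to the majority structure with $k$ inputs. Here $\xi=1/2$ and
\[
S=k\,2^{1-k}\binom{k-1}{(k-1)/2}\ge\sqrt{k/2}.
\]
Let $n$ be the least integer with $k^n\ge m$. Then $R_m^*\ge c_12^{-n-1}\ge\frac14c_1m^{-1/\log_2k}$.
\end{proof}

\section{Conclusion}
Under independent beta priors with parameters bounded away from zero, the number of tests needed for a given Bayes risk is bounded in terms of the width of the system, whatever its size. For nested series-parallel systems under a common prior, the worst-case exponent is $\min(\gamma_*,\delta)$. Two families compete for the worst case: the iterated two-by-two parallel-series system, and long chains of highly redundant subsystems or their duals. One sequential rule attains this exponent and remains first order optimal for each system.

We have not optimized the constants, and those produced by the proofs are large. The exact order of the risk is left undetermined by a factor $m^{o(1)}$ when $\delta\le\gamma_*$, and by a logarithmic factor in Theorem \ref{ps}. All results concern absolute quadratic loss; relative error for very small failure probabilities is not covered.

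\begin{thebibliography}{99}
\bibitem{abmt} C. Alves, R. Baldasso, C. G. Moreira and A. Teixeira, Percolation on hierarchical lattices, arXiv:2606.11503.
\bibitem{baharav} T. Z. Baharav, G. Cheng, M. Pilanci and D. Tse, Approximate function evaluation via multi-armed bandits, arXiv:2203.10124.
\bibitem{beckner} W. Beckner, Inequalities in Fourier analysis, Ann. of Math. 102 (1975), 159--182.
\bibitem{bks} I. Benjamini, G. Kalai and O. Schramm, Noise sensitivity of Boolean functions and applications to percolation, Publ. Math. IH\'ES 90 (1999), 5--43.
\bibitem{btt} Z. Benkamra, M. Terbeche and M. Tlemcani, Bayesian sequential estimation of the reliability of a parallel-series system, arXiv:1204.0549.
\bibitem{btt2} Z. Benkamra, M. Terbeche and M. Tlemcani, An allocation scheme for estimating the reliability of a parallel-series system, arXiv:1202.5334.
\bibitem{bl} M. Ben-Or and N. Linial, Collective coin flipping, Advances in Computing Research 5, JAI Press, 1989, 91--115.
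\bibitem{berry} D. A. Berry, Optimal sampling schemes for estimating system reliability by testing components, I: fixed sample size, J. Amer. Statist. Assoc. 69 (1974), 485--491.
\bibitem{be} Z. W. Birnbaum and J. D. Esary, Modules of coherent binary systems, J. Soc. Indust. Appl. Math. 13 (1965), 444--462.
\bibitem{blt} G. Blanc, J. Lange and L.-Y. Tan, Top-down induction of decision trees: rigorous guarantees and inherent limitations, Proc. ITCS 2020.
\bibitem{bop} R. B. Boppana, Amplification of probabilistic Boolean formulas, Advances in Computing Research 5, JAI Press, 1989, 27--45.
\bibitem{bop2} R. B. Boppana, A useful inequality for the binary entropy function, arXiv:2301.09664.
\bibitem{fkn} E. Friedgut, G. Kalai and A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, Adv. in Appl. Math. 29 (2002), 427--437.
\bibitem{hs} J. P. Hardwick and Q. F. Stout, Optimal allocation for estimating the mean of a bivariate polynomial, Sequential Anal. 15 (1996), 71--90.
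\bibitem{ms} E. F. Moore and C. E. Shannon, Reliable circuits using less reliable relays, J. Franklin Inst. 262 (1956), 191--208 and 281--297.
\bibitem{ot} R. O'Donnell and L.-Y. Tan, A composition theorem for the Fourier Entropy-Influence conjecture, arXiv:1304.1347.
\bibitem{rekab} K. Rekab, Asymptotic optimality of experimental designs in estimating a product of means, J. Appl. Math. Stochastic Anal. 3 (1990), no.~1.
\bibitem{rx} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, Ann. Probab. 44 (2016), 867--882.
\bibitem{valiant} L. G. Valiant, Short monotone formulae for the majority function, J. Algorithms 5 (1984), 363--366.
\bibitem{wright} T. Wright, The equivalence of Neyman optimum allocation for sampling and equal proportions for apportioning the U.S. House of Representatives, Amer. Statist. 66 (2012), 217--224.
\end{thebibliography}

\end{document}
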